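\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,algorithm,algpseudocode,float}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Nlong}{\mathcal N_{\mathrm{long}}}
\newcommand{\Nbox}{\mathcal N_{\mathrm{box}}}
\newcommand{\Ncert}{\mathcal N_{\mathrm{cert}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OFAS}{\textnormal{\textsc{OFAS}}}
\newcommand{\CAOFAS}{\textnormal{\textsc{CA-OFAS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skw}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

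\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\algtext*{EndWhile}

\title{A Sharp Solvability Threshold and Tight Iteration Exponents for
One-Factorization Arc-Search with Outdated Scaling in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-factorization arc-search method (\OFAS) of Yamashita and Yang for
semidefinite programming (SDP) uses the Nesterov--Todd scaling of the current
iterate twice: to form the Karush--Kuhn--Tucker (KKT) matrix, and to certify
that a candidate lies in a wide neighborhood. We determine what happens to each
use when the scaling is outdated or arbitrary.
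The KKT matrix is nonsingular in every scaling if the complementarity
eigenvalues differ by a factor of at most $9$, and this constant is best
possible. Below the threshold, one factorization in an arbitrary scaling and a
bounded number of solves per iteration give $O(\sqrt n\log(1/\varepsilon))$
iterations in a wide two-sided neighborhood.
The certificate is far more sensitive. If it is kept in the initial scaling, the
worst-case number of certified arcs of order $d\le n/2-3$ needed for accuracy
$\varepsilon$ is $\varepsilon^{-1/(2d+2)}$, up to factors polynomial in $n$ and
uniformly in $d$. The lower bound holds for arbitrary search directions on
strictly complementary problems. Arcs of logarithmic order restore the long-step
bound $O(n\log(1/\varepsilon))$, whereas \OFAS{} and its curvature-amplified
variant need $\Omega(\varepsilon^{-1/8})$ iterations in the initial scaling.
\end{abstract}

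\section{Introduction}
\label{sec:introduction}

A primal--dual interior-point method for semidefinite programming (SDP)
symmetrizes the product $XS$ before linearizing it. In the Monteiro--Zhang family
\citep{MZ98}, one chooses a nonsingular matrix $M$, which we call a
\emph{frame}, and takes the symmetric part of $MXSM^{-1}$. The Nesterov--Todd
(NT) direction \citep{NT98,TTT98} adapts the frame to each iterate. The
Alizadeh--Haeberly--Overton (AHO) direction \citep{AHO98} keeps $M=I$.

Yamashita and Yang \citep{YY26} recently proposed a one-factorization arc-search
method (\OFAS) and a curvature-amplified variant (\CAOFAS) for the homogeneous
self-dual (HSD) embedding. These methods do all the work of an iteration in the
NT frame of the current iterate. In particular, a candidate is accepted through
a certificate evaluated in that frame rather than in its own. The authors note
that this test may be conservative, and they prove an
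$O(\nu\log(1/\varepsilon))$ iteration bound, where $\nu=n+1$. Thus a frame that
is one step old is harmless. This suggests a question: \emph{how old may the
frame be, and what does an old frame cost?} The question has two parts, because
the frame enters both the Karush--Kuhn--Tucker (KKT) matrix and the certificate.

For the first part, the KKT matrix is known to be nonsingular when the
symmetrized product is positive semidefinite \citep{SSK98}, and it can be
singular at other interior points \citep{TTT98}. Monteiro and Zanj\'acomo
\citep{MZa97} gave a frame-independent sufficient condition, which amounts to
$\lambda_{\max}(XS)\le3\lambda_{\min}(XS)$. See \citep{TW05} for further
existence criteria. Monteiro \citep{Mon98} proved polynomial convergence for
arbitrary frames in a narrow Frobenius-norm neighborhood. The wide-neighborhood
bounds of \citep{MZ98,LT10} require frames in which the scaled primal and dual
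matrices commute.

For the second part, the certificate in the initial frame describes the type of
neighborhood used by Kojima, Shida and Shindoh \citep{KSS99}. They proved global
convergence of an AHO method, and quadratic convergence under strict
complementarity. Higher-order arcs in this frame were studied by Shida
\citep{Shi99} and, recently, by Mohammad-Nezhad, Sampourmahani and Terlaky
\citep{MST26}. Their rates rest on regularity conditions and have
problem-dependent constants. We seek bounds that are independent of the data.

We obtain three results.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.15em]
\item The KKT matrix is nonsingular in every frame if the ratio of the extreme
complementarity eigenvalues is at most $9$. For every larger ratio and every
$n\ge3$, it can be singular (Theorem~\ref{thm:threshold}). This replaces the
constant $3$ by the optimal one for the whole Monteiro--Zhang family.
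\item For every ratio bound below $9$, we give a method with one factorization
in an arbitrary frame and $O(1)$ solves per iteration. Its neighborhood contains
every admissible iterate that satisfies the ratio bound, and it needs
$O(\sqrt\nu\log(1/\varepsilon))$ iterations (Theorem~\ref{thm:box}).
\item If the certificate is kept in the initial frame, the worst-case number of
certified arcs of order $d$ lies between
$\Omega(\nu^{-6}\varepsilon^{-1/(2d+2)})$ and
$O(\nu^2\varepsilon^{-1/(2d+2)})$ for odd $\nu\ge2d+7$
(Corollary~\ref{cor:tight}). The lower bound allows any curve in any
$d$-dimensional search space, and it extends to frames of a given age. We also
prove a polynomial long-step bound for arcs of logarithmic order
(Theorem~\ref{thm:upper}) and an $\Omega(\varepsilon^{-1/8})$ bound for \OFAS{}
and \CAOFAS{} in the initial frame (Theorem~\ref{thm:ofas}).
\end{enumerate}

Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:threshold}
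proves (i) and (ii). Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper
and lower bounds in (iii), and Section~\ref{sec:conclusion} concludes. Two
calculations are deferred to Appendix~\ref{app:proofs}. All results assume exact
arithmetic.

\section{The HSD Embedding and KKT Systems in an Arbitrary Frame}
\label{sec:framework}

\subsection{SDP and the HSD Formulation}

We consider the pair
\[
 \min\{C\bullet X:\A(X)=b,\ X\succeq O\},\qquad
 \max\{b^Ty:\A^*(y)+S=C,\ S\succeq O\},
\]
where $X$ and $S$ are symmetric matrices of order $n$ with a fixed
block-diagonal pattern, possibly a single block.

\begin{assumption}[Surjectivity]
Throughout, $\A$ is surjective.
\end{assumption}

We write $\norm\cdot$ for the Frobenius norm, $\norm\cdot_2$ for the spectral
norm, and $\cond(M):=\norm M_2\norm{M^{-1}}_2$. The symmetric and skew-symmetric
parts of a square matrix $A$ are $\sym A$ and $\skw A$. For symmetric matrices,
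$U\circ V:=\sym(UV)$. We will use the identity
\begin{equation}
 \norm{\sym A}^2-\norm{\skw A}^2=\tr(A^2).
 \label{eq:symskw}
\end{equation}

An HSD vector \citep{YTM94,YY26} is $W=(X,y,S,\tau,\kappa)$. Its residual is
\[
 \Psi(W):=\bigl(\A(X)-b\tau,\ \A^*(y)+S-C\tau,\ C\bullet X-b^Ty+\kappa\bigr),
\]
and its cone parts are $P_W:=\Diag(X,\tau)$ and $R_W:=\Diag(S,\kappa)$. They
belong to the space $\mathcal E$ of symmetric block-diagonal matrices of order
$\nu=n+1$. For HSD vectors $U$ and $V$, put
\[
 \Gamma(U,V):=P_U\bullet R_V+P_V\bullet R_U,\qquad
 \mu(U):=\frac{P_U\bullet R_U}{\nu},\qquad
 \Tr(U):=\tr P_U+\tr R_U .
\]
The skew-symmetry of the embedding gives $\Gamma(U,V)=0$ whenever
$\Psi(U)=\Psi(V)=0$ \citep[Lemma~4.1(ii)]{YY26}. The initial point is
$W_0:=(I,0,I,1,1)$.

At the current point $W$ we abbreviate $P:=P_W$, $R:=R_W$ and $\mu:=\mu(W)$. We
call $W$ \emph{interior} if $P,R\succ O$. In that case $h(W)\in\R^\nu_{++}$
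denotes the vector of eigenvalues of $PR$, and
\[
 \varrho(W):=\frac{\max_ih_i(W)}{\min_ih_i(W)}
\]
is the \emph{spectral ratio}. For $0<\gamma<1$, the wide neighborhood
$\Nlong(\gamma)$ consists of the interior points with
$\min_ih_i(W)\ge\gamma\mu(W)$.

\subsection{Frames, the KKT Operator, and Exact Identities}

A \emph{frame} is a nonsingular matrix $M$ with the block pattern of
$\mathcal E$. Define
\begin{gather*}
 \Phi(U;M):=\sym(MP_UR_UM^{-1}),\qquad
 \B(U,V;M):=\sym\bigl(M(P_UR_V+P_VR_U)M^{-1}\bigr),\\
 \mathcal L(W;M)[D]:=\bigl(\Psi(D),\ \B(W,D;M)\bigr).
\end{gather*}
The KKT operator $\mathcal L(W;M)$ is square, and $\tr\B(U,V;M)=\Gamma(U,V)$.
The NT frame $M_W$ of an interior point satisfies
\[
 M_WPM_W^T=M_W^{-T}RM_W^{-1}=:Q\succ O,
\]
so $Q^2$ has the eigenvalues $h(W)$. The methods of \citep{YY26} use
$M=M_{W_k}$ at iteration $k$. The initial frame is $M_{W_0}=I$. In this paper
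the operator is always formed at the current point; only the frame is outdated.

All iterates below lie in the affine space $\V=W_0+\D$, where
\begin{align*}
 \V&:=\{W:\Psi(W)=\omega\Psi(W_0),\ \Tr(W)=\nu(1+\omega)
        \text{ for some }\omega\in\R\},\\
 \D&:=\{D:\Psi(D)=\omega\Psi(W_0),\ \Tr(D)=\nu\omega
        \text{ for some }\omega\in\R\}.
\end{align*}
If $\mathcal L(W;M)$ is nonsingular and $Y\in\mathcal E$, let $\Sol(Y)$ be the
solution $D$ of
\begin{equation}
 \mathcal L(W;M)[D]=\Bigl(\frac{\tr Y}{\nu}\Psi(W_0),\ Y\Bigr).
 \label{eq:solve}
\end{equation}
After one factorization, each evaluation of $\Sol$ costs one solve.

\begin{lemma}[Exact identities]
\label{lem:identities}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $W,W'\in\V$, then $\Psi(W)=\mu(W)\Psi(W_0)$, $\Tr(W)=\nu(1+\mu(W))$,
and $\Gamma(W,W')=\nu(\mu(W)+\mu(W'))$.
\item If $D,D'\in\D$, then $\Gamma(D,D')=0$.
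\item If $W\in\V$ is interior and $\mathcal L(W;M)$ is nonsingular, then
$\Sol(Y)\in\D$ and $\mu(W+\Sol(Y))=\mu+\tr Y/\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\Psi(U)=\omega\Psi(W_0)$ and $\Psi(U')=\omega'\Psi(W_0)$.
Expanding $\Gamma(U-\omega W_0,U'-\omega'W_0)=0$ gives
\begin{equation}
 \Gamma(U,U')=\omega\Tr(U')+\omega'\Tr(U)-2\nu\omega\omega'.
 \label{eq:polar}
\end{equation}
The right-hand side is $\nu(\omega+\omega')$ on $\V\times\V$ and zero on
$\D\times\D$. Taking $U=U'\in\V$ shows that $\omega=\mu(U)$. This proves (i) and
(ii). For (iii), use $U=W$, $U'=\Sol(Y)$ and $\omega'=\tr Y/\nu$. The left-hand
side of \eqref{eq:polar} is $\nu\omega'$, so $\mu\Tr(U')=\mu\nu\omega'$. Hence
$U'\in\D$, and $W+U'$ lies in $\V$ with parameter $\mu+\omega'$.
\end{proof}

By (i), the residuals on $\V$ are proportional to $\mu$. We therefore measure
accuracy by $\mu\le\varepsilon$, where $0<\varepsilon\le1/2$. Part (i) also
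gives
\begin{equation}
 \norm P_2\norm R_2\le\nu^2
 \qquad\text{for interior }W\in\V\text{ with }\mu\le1.
 \label{eq:size}
\end{equation}

\subsection{The Certificate}

The acceptance condition (C3) of \citep{YY26}, evaluated in a frame $M$, defines
the region
\[
 \Ncert(\gamma;M):=\{W\in\V\text{ interior}:\Phi(W;M)\succeq\gamma\mu(W)I\}.
\]
Part (i) of the next lemma is the argument of \citep[Lemma~4.2]{YY26}. Part (ii)
records what the certificate demands in addition to membership in
$\Nlong(\gamma)$.

\begin{lemma}[Consequences of the certificate]
\label{lem:certificate}
Let $W$ be interior.
\begin{enumerate}[label=(\roman*)]
\item Each $h_i(W)$ lies between the extreme eigenvalues of $\Phi(W;M)$. In
particular, $\Ncert(\gamma;M)\subset\Nlong(\gamma)$.
\item If $\Phi(W;M)\succeq O$, then $\norm{PR}\le\sqrt2\cond(M)\,\nu\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A:=MPRM^{-1}$ has the real eigenvalues $h_i(W)$. A real unit
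eigenvector $x$ satisfies $x^T(\sym A)x=h_i(W)$, which proves (i). Since
$\tr(A^2)>0$, \eqref{eq:symskw} gives $\norm A\le\sqrt2\norm{\sym A}$. If
$\sym A\succeq O$, then $\norm{\sym A}\le\tr A=\nu\mu$, and (ii) follows.
\end{proof}

\section{A Sharp Solvability Threshold and a One-Factorization Method in
Arbitrary Frames}
\label{sec:threshold}

In this section no certificate is imposed, and $M$ is any frame.

\subsection{Comparison with the NT System}

Fix an interior point $W$. For a direction $D$, write
\[
 \widetilde P_D:=M_WP_DM_W^T,\qquad
 \widetilde R_D:=M_W^{-T}R_DM_W^{-1},\qquad
 \Sigma_D:=\widetilde P_D+\widetilde R_D .
\]
The complementarity row of the NT system is $\B(W,D;M_W)=Q\circ\Sigma_D$, so
solving that system means prescribing $\Sigma_D$. For $V\in\mathcal E$, we
transport the NT right-hand side $Q\circ V$ to the frame $M$ by
\[
 \mathcal Y(V):=\sym\bigl(MM_W^{-1}(Q\circ V)M_WM^{-1}\bigr).
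\]
The proof below compares the symmetric and skew-symmetric parts of a matrix that
is similar to a skew-symmetric one. This device is due to Monteiro
\citep{Mon98}. Applied in the NT coordinates, it yields the optimal threshold.

\begin{proposition}[Every frame gives an inexact NT direction]
\label{prop:comparison}
Let $\vartheta:=(\sqrt{\varrho(W)}-1)/2$. If $\Gamma(D,D)=0$ and
$\B(W,D;M)=\mathcal Y(V)$, then
\[
 \norm{\Sigma_D-V}\le\vartheta\norm{\Sigma_D},
\]
and the inequality is strict unless $\Sigma_D=V$.
\end{proposition}

\begin{proof}
Put $A:=\widetilde P_DQ+Q\widetilde R_D-Q\circ V$. Since
$M_W(P_DR+PR_D)M_W^{-1}=\widetilde P_DQ+Q\widetilde R_D$, the hypothesis says
that $MM_W^{-1}AM_WM^{-1}$ is skew-symmetric. Hence $\tr(A^2)<0$ unless $A=O$.

Let $\Delta:=\widetilde P_D-\widetilde R_D$. From
$\widetilde P_D\bullet\widetilde R_D=0$ we get $\norm\Delta=\norm{\Sigma_D}$.
Moreover,
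\[
 \sym A=Q\circ(\Sigma_D-V),\qquad \skw A=\tfrac12(\Delta Q-Q\Delta).
\]
Let $q_i$ be the eigenvalues of $Q$. In an eigenbasis of $Q$, these two
expressions multiply the $(i,j)$ entries of $\Sigma_D-V$ and $\Delta$ by
$(q_i+q_j)/2$ and $(q_j-q_i)/2$, respectively. If $\Sigma_D\ne V$, then
$A\ne O$, and \eqref{eq:symskw} gives
\[
 q_{\min}\norm{\Sigma_D-V}\le\norm{\sym A}<\norm{\skw A}
 \le\tfrac12(q_{\max}-q_{\min})\norm{\Sigma_D}.
\]
Finally, $q_{\max}/q_{\min}=\sqrt{\varrho(W)}$.
\end{proof}

\subsection{The Threshold}

\begin{theorem}[Sharp solvability threshold]
\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $W$ is interior and $\varrho(W)\le9$, then $\mathcal L(W;M)$ is
nonsingular for every frame $M$.
\item Let $n\ge3$ and $\varrho>9$. There are a single-block SDP and an interior
point $W\in\V$ with $h(W)$ proportional to $(1,\ldots,1,\varrho)$ such that
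$\mathcal L(W;I)$ is singular.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal L(W;M)[D]=0$. Then $\Gamma(D,D)=0$, and
Proposition~\ref{prop:comparison} applies with $V=O$ and $\vartheta\le1$. If
$\Sigma_D\ne O$, it gives $\norm{\Sigma_D}<\norm{\Sigma_D}$. Thus $\Sigma_D=O$,
and orthogonality gives $P_D=R_D=O$. The $y$-component of $D$ vanishes because
$\A^*$ is injective. This proves (i). The construction for (ii) is in
Appendix~\ref{app:singular}.
\end{proof}

Part (i) uses only the orthogonality of the primal and dual directions, and the
kernel vector in (ii) has zero $\tau$- and $\kappa$-components. Hence the same
threshold holds for the ordinary Newton system without the embedding.

\begin{corollary}[Solvability in the wide neighborhood]
\label{cor:wide}
Consider single-block SDPs with $n\ge3$. The operator $\mathcal L(W;M)$ is
nonsingular for all data, all $W\in\Nlong(\gamma)$ and all frames $M$ if and
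only if $\gamma\ge\nu/(\nu+8)$.
\end{corollary}

\begin{proof}
On $\Nlong(\gamma)$ we have $\varrho(W)\le(\nu-(\nu-1)\gamma)/\gamma$, which is
at most $9$ when $\gamma\ge\nu/(\nu+8)$. For smaller $\gamma$, choose
$\varrho>9$ with $\nu/(\nu-1+\varrho)\ge\gamma$. The point in
Theorem~\ref{thm:threshold}(ii) then lies in $\Nlong(\gamma)$.
\end{proof}

\subsection{A One-Factorization Method Below the Threshold}

Fix $\bar\varrho\in[1,9)$ and set
\[
 \theta:=\frac{9-\bar\varrho}{80},\qquad
 \bar\vartheta:=\frac12\Bigl(\sqrt{\tfrac{\bar\varrho+\theta}{1-\theta}}-1\Bigr),
 \qquad
 N:=\Bigl\lceil\frac{\log12}{\log(1/\bar\vartheta)}\Bigr\rceil .
\]
Then $\theta\le1/10$ and $0<\bar\vartheta<1$. For a level $\ell>0$, define
\[
 \Nbox(\ell):=\bigl\{W\in\V\text{ interior}:
 \dist\bigl(h(W),[\ell,\bar\varrho\ell]^\nu\bigr)\le\theta\ell\bigr\},
\]
where the distance is Euclidean. This is a two-sided version of the
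neighborhoods of \citep{AZ05,LT10}. Every interior $W\in\V$ with
$\varrho(W)\le\bar\varrho$ lies in $\Nbox(\min_ih_i(W))$. Conversely, every
$W\in\Nbox(\ell)$ satisfies $\varrho(W)\le(1+2\bar\vartheta)^2<9$ and
$\mu\le9\ell$.

For $W\in\Nbox(\ell)$ and $V\in\mathcal E$, put $V_0:=V$ and
\[
 D_i:=(1-\bar\vartheta^2)\,\Sol(\mathcal Y(V_i)),\qquad
 V_{i+1}:=V_i-\Sigma_{D_i},\qquad
 \mathcal R(V):=\sum_{i=0}^{N-1}D_i .
\]
The map $\mathcal R:\mathcal E\to\D$ is linear, and one evaluation costs $N$
solves.

\begin{lemma}[Refinement with one factorization]
\label{lem:refine}
In every frame, $\norm{\Sigma_{\mathcal R(V)}-V}\le\norm V/12$.
\end{lemma}

\begin{proof}
Let $\Sigma:=\Sigma_{\Sol(\mathcal Y(V_i))}$ and $E:=V_i-\Sigma$. Then
$V_{i+1}=E+\bar\vartheta^2\Sigma$, and expansion gives
\[
 \bar\vartheta^2\norm{V_i}^2-\norm{V_{i+1}}^2
 =(1-\bar\vartheta^2)\bigl(\bar\vartheta^2\norm\Sigma^2-\norm E^2\bigr).
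\]
This is nonnegative by Lemma~\ref{lem:identities} and
Proposition~\ref{prop:comparison}. Hence
$\norm{V-\Sigma_{\mathcal R(V)}}=\norm{V_N}\le\bar\vartheta^N\norm V$.
\end{proof}

Algorithm~\ref{alg:box} uses the scaling matrix $M_W$ only to form right-hand
sides. It never factorizes the NT system.

\begin{algorithm}[H]
\caption{One-Factorization Method in Arbitrary Frames}
\label{alg:box}
\begin{algorithmic}[1]
\State $W\gets W_0$, $\ell\gets1$
\While{$\mu(W)>\varepsilon$}
 \State Choose any frame $M$ and factorize $\mathcal L(W;M)$
 \State Form $T$ by clipping the eigenvalues of $Q^2$ to
        $[\ell,\bar\varrho\ell]$; compute $\mathcal R(Q^{-1}T)$ and
        $\mathcal R(Q)$
 \State Take the first $\sigma\in\{1/2,1/4,\ldots\}$ such that
        $W^+:=W+(1-\sigma)\mathcal R(Q^{-1}T)-\mathcal R(Q)$ lies in
        $\Nbox((1-\sigma)\ell)$
 \State Replace $(W,\ell)$ by $(W^+,(1-\sigma)\ell)$, or by any $(W',\ell')$
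        with $W'\in\Nbox(\ell')$ and $\ell'\le(1-\sigma)\ell$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Iteration complexity in arbitrary frames]
\label{thm:box}
Algorithm~\ref{alg:box} is well defined for every choice of frames. Each
iteration uses one factorization and $2N$ solves, where $N$ depends only on
$\bar\varrho$. The number of iterations is at most
$\lceil18\theta^{-1}\sqrt\nu\log(9/\varepsilon)\rceil$.
\end{theorem}

\begin{proof}
The factorization exists by Theorem~\ref{thm:threshold}(i). We show that every
$\sigma\le\theta/(9\sqrt\nu)$ passes the test. Put $V:=(1-\sigma)Q^{-1}T-Q$ and
$D:=\mathcal R(V)$, so that $W^+=W+D$. Since $\norm{T-Q^2}\le\theta\ell$ and
$\sigma\norm T\le\theta\ell$, we have $\norm V\le2\theta\ell/q_{\min}$. Also
$q_{\min}^2\ge0.9\ell$ and $q_{\max}\le3q_{\min}$. By Lemma~\ref{lem:refine},
\[
 \bigl(\norm{\widetilde P_D}^2+\norm{\widetilde R_D}^2\bigr)^{1/2}
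 =\norm{\Sigma_D}\le\frac{13\theta\ell}{6q_{\min}}<q_{\min},
\]
so $W^+$ is interior. The matrix $A:=(Q+\widetilde P_D)(Q+\widetilde R_D)$ has
the eigenvalues $h(W^+)$, and
\begin{gather*}
 \sym A=(1-\sigma)T+E,\qquad
 E:=Q\circ(\Sigma_D-V)+\widetilde P_D\circ\widetilde R_D,\\
 \norm E\le\tfrac1{12}q_{\max}\norm V+\tfrac12\norm{\Sigma_D}^2
 \le\tfrac12\theta\ell+3\theta^2\ell\le\theta(1-\sigma)\ell .
\end{gather*}
Choose an orthogonal $U$ such that $U^TAU$ is triangular. The diagonal of
$U^T(\sym A)U$ is $h(W^+)$, while the diagonal of $U^TTU$ lies in
$[\ell,\bar\varrho\ell]^\nu$. Therefore $W^+\in\Nbox((1-\sigma)\ell)$.

The accepted $\sigma$ thus exceeds $\theta/(18\sqrt\nu)$. The bound follows from
$\mu\le9\ell$.
\end{proof}

\section{Arc-Search Analysis with an Outdated Certificate}
\label{sec:upper}

By Corollary~\ref{cor:wide}, membership in $\Nlong(\gamma)$ with $\gamma$ fixed
and $\nu$ large does not make an outdated frame safe. The certificate does, and
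we now study its cost. In this section the frame is $M=I$, and we omit it from
$\Phi$, $\B$ and $\mathcal L$.

\subsection{Direction Estimates}

Fix an interior $W\in\V$ such that
\begin{equation}
 \mu\le1,\qquad
 \gamma_1\mu I\preceq H:=P\circ R\preceq\gamma_2\mu I,\qquad
 0<\gamma_1\le1\le\gamma_2 .
 \label{eq:twosided}
\end{equation}
On $\Ncert(\gamma;I)$ we may take $(\gamma_1,\gamma_2)=(\gamma,\nu)$. For an HSD
vector $D$ and $Y,Z\in\mathcal E$, define
\begin{gather*}
 |D|:=\max\bigl\{\norm{P^{-1/2}P_DP^{-1/2}},\ \norm{R^{-1/2}R_DR^{-1/2}}\bigr\},\\
 [Z]:=\norm{P^{1/2}ZR^{1/2}},\qquad
 \norm Y_*:=\max\{Y\bullet Z:[Z]\le1\}.
\end{gather*}
The identity \eqref{eq:energy} below underlies the existence results of
\citep{SSK98,TTT98}. We turn it into a bound that does not involve the
conditioning of $P$ or $R$.

\begin{proposition}[Direction estimates in the initial frame]
\label{prop:energy}
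Assume \eqref{eq:twosided}.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma(D,D)=0$, then $|D|\le2\norm{\B(W,D)}_*/\sqrt{\gamma_1\mu}$. In
particular, $\mathcal L(W)$ is nonsingular.
\item $\norm H_*\le\sqrt{\nu\mu}$ and $\norm{\mu I}_*\le\sqrt{\nu\mu/\gamma_1}$.
\item For all HSD vectors $U$ and $V$,
\[
 \norm{P_U\circ R_V}_*\le\sqrt{\gamma_2\mu}\,|U||V|,\qquad
 \norm{P_U\circ R_V}\le\nu\sqrt{\gamma_2\mu}\,|U||V| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:certificate}(i), the singular values of $P^{1/2}R^{1/2}$ lie
in $[\sqrt{\gamma_1\mu},\sqrt{\gamma_2\mu}]$.

For (i), let $Y:=\B(W,D)=P_D\circ R+P\circ R_D$, and let $Z\in\mathcal E$ solve
$Z\circ R=R_D$. Then $Z\bullet(P_D\circ R)=P_D\bullet R_D=0$, so
\begin{equation}
 Z\bullet Y=(Z\circ P)\bullet(Z\circ R)=\tfrac12[Z]^2+\tfrac12\tr(ZHZ).
 \label{eq:energy}
\end{equation}
Since $H\succeq O$, we get $[Z]\le2\norm Y_*$. Furthermore,
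\[
 \norm{R^{-1/2}R_DR^{-1/2}}\le\norm{R^{-1/2}ZR^{1/2}}
 \le\norm{R^{-1/2}P^{-1/2}}_2\,[Z]\le\frac{[Z]}{\sqrt{\gamma_1\mu}} .
\]
Exchanging the primal and dual parts gives the same bound for $P_D$.

For any square matrix $B$, the Cauchy--Schwarz inequality gives
$\norm{\sym(P^{1/2}BR^{1/2})}_*\le\norm B$. The choices $B=P^{1/2}R^{1/2}$ and
$B=\mu P^{-1/2}R^{-1/2}$ prove (ii). For (iii), write
$P_UR_V=P^{1/2}BR^{1/2}$ with
\[
 B=(P^{-1/2}P_UP^{-1/2})(P^{1/2}R^{1/2})(R^{-1/2}R_VR^{-1/2}).
\]
Then $\norm B\le\sqrt{\gamma_2\mu}\,|U||V|$, and the second bound follows from
\eqref{eq:size}.
\end{proof}

The last estimate has order $\sqrt\mu$, while the certificate tolerates errors
of order $\mu$ only. This gap produces the powers of $\varepsilon$ below.

\subsection{Arcs of Order \texorpdfstring{$d$}{d}}

For a target $T\in\mathcal E$ and an order $d\ge1$, define
\begin{equation}
 D_1:=\Sol(T-H),\quad
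 D_j:=-\Sol\Bigl(\sum_{i=1}^{j-1}P_{D_i}\circ R_{D_{j-i}}\Bigr)\ \ (2\le j\le d),
 \quad
 W(\alpha):=W+\sum_{j=1}^d\alpha^jD_j .
 \label{eq:arc}
\end{equation}
This power-series construction is standard \citep{MAR90,Shi99}. It uses one
factorization and $d$ solves.

\begin{lemma}[Arc displacement and remainder]
\label{lem:arc}
Assume \eqref{eq:twosided}. Let $\lambda:=2\sqrt{\gamma_2/\gamma_1}$,
$0\le\alpha\le1$, and $x:=4\lambda\alpha|D_1|\le1/2$. Then $W(\alpha)\in\V$,
$|W(\alpha)-W|\le1/8$, and
\begin{gather*}
 \mu(W(\alpha))=(1-\alpha)\mu+\alpha\tr T/\nu,\qquad
 \Phi(W(\alpha))=(1-\alpha)H+\alpha T+E(\alpha),\\
 \norm{E(\alpha)}_*\le\tfrac18\sqrt\mu\,x^{d+1},\qquad
 \norm{E(\alpha)}\le\tfrac\nu8\sqrt\mu\,x^{d+1}.
\end{gather*}
In particular, $W(\alpha)$ is interior.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:identities}, every $D_j$ lies in $\D$, and the right-hand
sides for $j\ge2$ have zero trace. This gives $W(\alpha)\in\V$ and the formula
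for $\mu$. The formula for $\Phi$ holds with
\[
 E(\alpha)=\sum_{i,j\le d,\ i+j>d}\alpha^{i+j}P_{D_i}\circ R_{D_j}.
\]
Put $c_j:=\lambda\alpha^j|D_j|$ for $j\le d$ and $c_j:=0$ for $j>d$. Then
$c_1=x/4$, and Proposition~\ref{prop:energy} gives
$c_j\le\sum_{i<j}c_ic_{j-i}$ for $j\ge2$. By induction, both sides are at most
$\mathrm{Cat}_{j-1}(x/4)^j\le x^j/4$, where $\mathrm{Cat}_i\le4^i$ are the
Catalan numbers. Hence $|W(\alpha)-W|\le1/(4\lambda)\le1/8$ and
\[
 \sum_{i,j\le d,\ i+j>d}\alpha^{i+j}|D_i||D_j|
 \le\frac1{4\lambda^2}\sum_{l>d}x^l\le\frac{\gamma_1}{8\gamma_2}x^{d+1}.
\]
Proposition~\ref{prop:energy}(iii) completes the proof.
\end{proof}

\subsection{Iteration Complexity}

We consider two rules, both started at $W_0$. Put
\[
 \theta_\gamma:=\min\{1/2,1-\gamma\},\qquad
 \beta(\mu):=10^{-4}\theta_\gamma\Bigl(\frac{\sqrt\mu}{\nu}\Bigr)^{1/(d+1)}.
\]
The \emph{full-step rule} takes $\sigma:=\beta(\mu)/\sqrt\nu$ and
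$T:=(1-\sigma)\mu I$, and moves to $W(1)$. The \emph{long-step rule} takes
$T:=\mu I/2$ and moves to $W(\alpha)$ for the first
$\alpha\in\{1,1/2,1/4,\ldots\}$ with $W(\alpha)\in\Ncert(\gamma;I)$.

\begin{theorem}[Upper bounds in the initial frame]
\label{thm:upper}
Let $m_d:=\min\{d,\log_2(2/\varepsilon)\}$. The constants below depend only on
$\gamma$.
\begin{enumerate}[label=(\roman*)]
\item Under the full-step rule, every arc $\{W(\alpha):0\le\alpha\le1\}$ lies in
$\Ncert(\gamma;I)$, and $\mu\le\varepsilon$ holds after
$O\bigl(m_d\sqrt\nu\,(\nu^2/\varepsilon)^{1/(2d+2)}\bigr)$ iterations.
\item Under the long-step rule, $\mu\le\varepsilon$ holds after
$O\bigl(m_d\,\nu\,(\nu^4/\varepsilon)^{1/(2d)}\bigr)$ iterations. For
$d=\lceil\log(\nu/\varepsilon)\rceil$ this is $O(\nu\log(1/\varepsilon))$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), write $\beta:=\beta(\mu)$. We show that the iterates satisfy
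\begin{equation}
 \norm{H-\mu I}\le\theta_\gamma\mu,\qquad \norm{H-\mu I}_*\le\beta\sqrt\mu .
 \label{eq:invariant}
\end{equation}
This is true at $W_0$. If it holds at $W$, then \eqref{eq:twosided} holds with
$(\gamma_1,\gamma_2)=(1/2,3/2)$. Proposition~\ref{prop:energy} gives
$\norm{T-H}_*\le(1+\sqrt2)\beta\sqrt\mu$ and $|D_1|\le7\beta$. Thus
$x\le100\alpha\beta\le1/2$, and Lemma~\ref{lem:arc} yields
\[
 \norm{E(\alpha)}\le\frac\mu8\Bigl(\frac{\alpha\theta_\gamma}{100}\Bigr)^{d+1}
 \le\alpha\theta_\gamma(1-\sigma)\mu .
\]
Consequently,
\[
 \norm{\Phi(W(\alpha))-\mu(W(\alpha))I}
 \le(1-\alpha)\theta_\gamma\mu+\norm{E(\alpha)}
 \le\theta_\gamma\,\mu(W(\alpha)).
\]
So the arc is certified, and the first inequality of \eqref{eq:invariant} holds
at $W^+:=W(1)$.

Since $P_{W^+}\succeq P/2$ and $R_{W^+}\succeq R/2$, and since
$[Z]^2=\tr(ZPZR)$ is monotone in $P$ and $R$, the norm $\norm\cdot_*$ at $W^+$
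is at most twice that at $W$. Hence the norm of $E(1)$ at $W^+$ is at most
\[
 \tfrac14\sqrt\mu\,(100\beta)^2\le\tfrac18\beta\sqrt\mu
 \le\beta(\mu^+)\sqrt{\mu^+},\qquad \mu^+:=(1-\sigma)\mu .
\]
This proves \eqref{eq:invariant} at $W^+$. The number of iterates with
$2^i\varepsilon<\mu\le2^{i+1}\varepsilon$ is
$O\bigl(\sqrt\nu\,(\nu^2/\varepsilon)^{1/(2d+2)}2^{-i/(2d+2)}\bigr)$. Summing
over $0\le i<\log_2(1/\varepsilon)$ gives (i).

For (ii), use $(\gamma_1,\gamma_2)=(\gamma,\nu)$. Then
$|D_1|\le3\sqrt\nu/\gamma$ and $x\le B\alpha$ with $B:=24\nu\gamma^{-3/2}$. If
$B\alpha\le1/2$, Lemma~\ref{lem:arc} gives
\[
 \lambda_{\min}(\Phi(W(\alpha)))-\gamma\mu(W(\alpha))
 \ge\tfrac12\alpha(1-\gamma)\mu-\tfrac\nu8\sqrt\mu\,(B\alpha)^{d+1}.
\]
Hence the test is passed whenever
$B\alpha\le\frac12\bigl(4(1-\gamma)\sqrt\mu/(\nu B)\bigr)^{1/d}$. The accepted
step is therefore $\Omega\bigl(\nu^{-1}(\mu/\nu^4)^{1/(2d)}\bigr)$, and it
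multiplies $\mu$ by $1-\alpha/2$. The same summation applies.
\end{proof}

\section{Matching Lower Bounds}
\label{sec:lower}

We bound the number of pieces of any trajectory in the certified region.
Counting pieces is the approach of \citep{ABGJ18,ADLNV22} for line segments in
linear programming. The obstruction here is different: the certificate confines
the trajectory to a thin tube around a rational curve.

\subsection{A Family of Test Problems}

For an integer $r\ge2$ and $\delta>0$, let $\mathcal P(r,\delta)$ be the SDP
whose affine space $\{X:\A(X)=b\}$ consists of the matrices
\[
 \Diag\bigl(u,\ 1-u,\ X^{(0)},\ldots,X^{(r)}\bigr),\qquad
 X^{(j)}=\begin{pmatrix}1+ju&\delta\\ \delta&z_j\end{pmatrix},\qquad
 u,z_0,\ldots,z_r\in\R,
\]
and whose cost matrix is
\[
 C=\Diag\bigl(\delta^2,\ 0,\ C^{(0)},\ldots,C^{(r)}\bigr),\qquad
 C^{(j)}=\begin{pmatrix}\delta^2&-\delta\\-\delta&1\end{pmatrix}.
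\]
Here $\nu=2r+5\ge9$. Let $X^*$ be given by $u=0$ and $z_j=\delta^2$. Then
$X^*,C\succeq O$, $X^*\bullet C=0$ and $X^*+C\succ O$. Thus
$(X,y,S)=(X^*,0,C)$ is a strictly complementary optimal solution.

For $W\in\V$, the equation $\Psi(W)=\mu\Psi(W_0)$ says that
$\A(X-\mu I)=(\tau-\mu)b$ and that $S-\mu I-(\tau-\mu)C$ is orthogonal to
$\ker\A$. Hence the scalar blocks of $X$ are $u+\mu$ and $\tau-u$ for some
$u=u(W)$, and
\begin{equation}
 X^{(j)}_{11}=\tau+ju,\qquad X^{(j)}_{12}=\delta(\tau-\mu),\qquad
 S^{(j)}_{22}=\tau .
 \label{eq:entries}
\end{equation}
We write $v:=u/\tau$, $s_j:=S^{(j)}_{12}$ and $L:=\nu/\gamma$.

\begin{lemma}[Estimates for the test problems]
\label{lem:instance}
Let $W\in\V\cap\Nlong(\gamma)$, and suppose that
$\max\{\mu,\delta^2\}\le1/(2L^2)$.
\begin{enumerate}[label=(\roman*)]
\item $C\bullet X+X^*\bullet S\le\nu\mu$, $1/L\le\tau\le4$, and $-L\mu<v<1$.
\item $v\le L^2\mu/\delta^2$. If $\mu\ge\delta^2$, then $v\ge1/(8L^2)$.
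\item If $W\in\Ncert(\gamma;M)$, then
$|(1+jv)s_j+\delta\tau|\le2\cond(M)L^2\mu$ for $0\le j\le r$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:instance}. By (ii), $v$ must move while $\mu$
is of order $\delta^2$. By (iii), the vector $(s_j)$ must meanwhile stay almost
parallel to $(1/(1+jv))$. The next lemma limits how long this curve can stay
near a hyperplane.

\begin{lemma}[Contact with a hyperplane]
\label{lem:contact}
Let $1\le p\le r$ and $f(v):=\sum_{j=0}^pc_j/(1+jv)$ with $\sum_j|c_j|=1$. If
$|f|\le\eta$ on an interval $J\subset[0,1/(8L^2)]$, then
$|J|\le8p(6\eta)^{1/p}$.
\end{lemma}

\begin{proof}
Assume $|J|>0$. The polynomial $\pi(v):=f(v)\prod_{i=1}^p(1+iv)$ has degree at
most $p$. On $J$ the product is at most $\exp(v\nu^2/8)<2$, so $|\pi|\le2\eta$
there. Among polynomials of degree at most $p$ bounded by $1$ on $[-1,1]$, the
Chebyshev polynomial is largest at every real $y$ with $|y|\ge1$, and its
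modulus there is at most $(2|y|)^p$. Rescaling $J$ to $[-1,1]$ gives
\[
 \Pi:=\max_{[-1,0]}|\pi|\le2\eta(8/|J|)^p .
\]
For $j\ge1$ we have $\pi(-1/j)=c_j\prod_{1\le i\le p,\,i\ne j}(1-i/j)$, so
$|c_j|\le p^{p-1}\Pi$. From $\pi(0)=\sum_jc_j$ we get $|c_0|\le(1+p^p)\Pi$.
Therefore $1\le3p^p\Pi\le6\eta(8p/|J|)^p$.
\end{proof}

\subsection{Arcs in Arbitrary Search Spaces}

A \emph{$d$-dimensional trajectory with $K$ pieces} is a continuous map
$[0,K]\to\V$ that starts at $W_0$ and sends each interval $[k-1,k]$ into an
affine subspace of dimension at most $d$. Line searches have $d=1$, ellipsoidal
arcs have $d=2$, and the arcs \eqref{eq:arc} have dimension at most their order.
The subspaces and the curves within them are unrestricted.

\begin{theorem}[Lower bound for certified trajectories]
\label{thm:lower}
Let $d\ge1$, $r\ge d+1$, $\chi\ge1$, $\varepsilon\le1/(128L^6)$, and
$4L^2\sqrt\varepsilon\le\delta\le8L^2\sqrt\varepsilon$. Consider a
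$d$-dimensional trajectory with $K$ pieces for $\mathcal P(r,\delta)$ that ends
with $\mu\le\varepsilon$. Suppose that each of its points lies in
$\Ncert(\gamma;M)$ for some frame with $\cond(M)\le\chi$, which may depend on
the point. Then
\[
 K\ge\frac{(\chi^2\varepsilon)^{-1/(2d+2)}}{224\,L^6}.
\]
\end{theorem}

\begin{proof}
We have $\varepsilon<\delta^2\le1/(2L^2)$. Discard the part of the trajectory
before the last time at which $\mu=\delta^2$. On the remainder
$\mu\le\delta^2$, so Lemma~\ref{lem:instance} applies. By part (ii) of that
lemma, $v$ starts at or above $1/(8L^2)$ and ends at or below $1/(16L^2)$. It
therefore covers $J_0:=[1/(16L^2),1/(8L^2)]$.

Fix one remaining piece, and let $J$ be the interval of values in $J_0$ that $v$
takes on it. Put $p:=d+1$. The affine functions on the subspace containing the
piece form a space of dimension at most $p$. Hence $\sum_{j=0}^pc_js_j=0$ on the
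piece for some coefficients with $\sum_j|c_j|=1$. At points with $v\in J$,
Lemma~\ref{lem:instance}(i) and (iii) give
\[
 \Bigl|\frac{s_j}{\delta\tau}+\frac1{1+jv}\Bigr|
 \le\frac{2\chi L^3\mu}{\delta}\le16\chi L^5\sqrt\varepsilon=:\eta .
\]
Thus $|\sum_jc_j/(1+jv)|\le\eta$ on $J$. Since $2\le p\le L/2$ and $L\ge9$,
Lemma~\ref{lem:contact} yields
\[
 |J|\le4L(96L^5)^{1/2}(\chi^2\varepsilon)^{1/(2p)}
 \le14L^4(\chi^2\varepsilon)^{1/(2p)}.
\]
At most $K$ such intervals cover $J_0$, whose length is $1/(16L^2)$.
\end{proof}

For a given SDP, consider the least number of pieces of a $d$-dimensional
trajectory in $\Ncert(\gamma;I)$ that reaches $\mu\le\varepsilon$. Let
$K(\nu,d,\varepsilon)$ be the supremum of this number over all SDPs with
$n+1=\nu$.

\begin{corollary}[The exact exponent]
\label{cor:tight}
There are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that
for all $d\ge1$, all odd $\nu\ge2d+7$ and all $\varepsilon\le1/(128L^6)$,
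\[
 c_\gamma\,\nu^{-6}\,\varepsilon^{-1/(2d+2)}
 \le K(\nu,d,\varepsilon)\le
 C_\gamma\,\nu^{2}\,\varepsilon^{-1/(2d+2)}.
\]
The upper bound is achieved with one factorization and $d$ solves per piece.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\chi=1$, and Theorem~\ref{thm:upper}(i) with
$m_d\le\nu$ and $\nu^{1/(d+1)}\le\sqrt\nu$.
\end{proof}

In this range, $K(\nu,d,\varepsilon)$ is polynomial in $\nu$ and
$\log(1/\varepsilon)$ exactly when
$d+1=\Omega\bigl(\log(1/\varepsilon)/\log(\nu\log(1/\varepsilon))\bigr)$.

\begin{corollary}[Frames of a given age]
\label{cor:age}
In Theorem~\ref{thm:lower}, suppose that every frame is the NT frame of a point
$\widehat W\in\V\cap\Nlong(\gamma)$ with
$\Lambda\varepsilon\le\mu(\widehat W)\le1$. Then
$K\ge\Lambda^{1/(2d+2)}/(224L^7)$.
\end{corollary}

\begin{proof}
Let $M$, $P$, $R$, $Q$ and $\hat\mu$ belong to $\widehat W$. From $R=M^TQM$,
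$P=M^{-1}QM^{-T}$, $Q\succeq\sqrt{\gamma\hat\mu}\,I$ and \eqref{eq:size}, we get
$\cond(M)^2\le\nu^2/(\gamma\hat\mu)$. So we may take
$\chi^2=L^2/(\Lambda\varepsilon)$.
\end{proof}

\subsection{OFAS and CA-OFAS in the Initial Frame}

The methods of \citep{YY26} test only the end point of a step, so
Theorem~\ref{thm:lower} does not cover them. For such tests a lower bound must
use the form of the directions, because central points pass the certificate in
every frame.

With all NT coordinates taken at $W_0$ instead of $W_k$, the directions of
\OFAS{} at $W\in\Ncert(\gamma;I)$ are
\begin{equation}
\begin{gathered}
 \dot W=\Sol(H),\qquad D^{\rm cen}=\Sol(\mu I-H),\qquad
 \ddot W=-2\Sol(\Phi(\dot W)),\\
 D^{\rm mix}=\Sol(\B(\dot W,\ddot W)),\qquad
 D^{\rm rem}=\Sol(\Phi(\dot W)-\Phi(\ddot W)).
\end{gathered}
\label{eq:five}
\end{equation}
By Lemma~\ref{lem:identities}, the last four right-hand sides have zero trace,
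so these directions change neither $\Psi$ nor $\mu$. The auxiliary scalar
$\zeta$ of \citep{YY26}, which resets $\mu$ to $(1-\sigma)\mu$, is therefore
zero. An accepted step of either method has the form
\begin{equation}
 W^+=W-\sigma\dot W+t_1\ddot W+t_2D^{\rm cen}+t_3D^{\rm mix}+t_4D^{\rm rem}
 \in\Ncert(\gamma;I),
 \label{eq:step}
\end{equation}
where $0\le\sigma\le\sigma_{\max}<1$ and $|t_i|\le\bar t$. The bound $\bar t$
depends only on the amplification factor.

\begin{theorem}[Lower bound for OFAS and CA-OFAS in the initial frame]
\label{thm:ofas}
Fix $\gamma$, $\sigma_{\max}$ and $\bar t$. Let $r=4$ and
$\delta=4L^2\sqrt\varepsilon$. Any sequence of steps \eqref{eq:step} for
$\mathcal P(r,\delta)$ that starts at $W_0$ needs $\Omega(\varepsilon^{-1/8})$
steps to reach $\mu\le\varepsilon$, as $\varepsilon\downarrow0$.
\end{theorem}

\begin{proof}
All implied constants depend only on $\gamma$, $\sigma_{\max}$ and $\bar t$.
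Consider the iterates from the last one with $\mu\ge\delta^2$ to the first one
with $\mu\le\varepsilon$. Since $\mu(W^+)=(1-\sigma)\mu$, they all satisfy
$\mu=\Theta(\delta^2)$. For small $\varepsilon$, Lemma~\ref{lem:instance}
applies to them, and $v$ decreases by at least $1/(16L^2)$ in total. It suffices
to show that each of these steps changes $v$ by $O(\delta^{1/4})$.

We first estimate entries. Lemma~\ref{lem:instance}(i) bounds the quadratic form
of $X^{(j)}$ at $(\delta,-1)$, and that of $S^{(j)}$ at $(1,\delta)$, by
$\nu\mu$. The triangle inequality then gives
$X^{(j)}_{22},S^{(j)}_{11}=O(\delta^2)$. Let $U$ and $V$ range over $W$ and the
five directions \eqref{eq:five}. Proposition~\ref{prop:energy} gives $|U|=O(1)$.
Moreover $|(P_U)_{ab}|\le|U|\sqrt{P_{aa}P_{bb}}$, and likewise for $R_U$.

Let $a_j(U)$ be the $(1,1)$ entry of block $j$ of $P_U$, and let $s_j(V)$ be the
$(1,2)$ entry of block $j$ of $R_V$. By \eqref{eq:entries} and linearity,
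$a_j(U)$ is affine in $j$, while the $(1,2)$ entry of $P_U$ and the $(2,2)$
entry of $R_V$ do not depend on $j$. For symmetric $2\times2$ matrices,
$2(A\circ B)_{12}=B_{12}\tr A+A_{12}\tr B$. Hence
\begin{equation}
 2(P_U\circ R_V)^{(j)}_{12}=a_j(U)s_j(V)+c(U,V)+O(\delta^3),
 \label{eq:offdiag}
\end{equation}
where $c(U,V)$ does not depend on $j$.

Put $a_j:=a_j(W)=\tau(1+jv)$ and $\xi_j:=j/(1+jv)$ for $0\le j\le4$. For small
$\varepsilon$ we have $1/2\le1+jv\le5$, so the nodes $\xi_j$ are bounded and
uniformly separated. Since $1/(1+jv)=1-v\xi_j$, the ratio $a_j(U)/a_j$ is an
affine function of $\xi_j$ with bounded coefficients.

Say that a sequence indexed by $j$ has \emph{degree $e$} if it equals
$\pi(\xi_j)+O(\delta^2)$ for a polynomial $\pi$ of degree at most $e$. Say that
$V$ has degree $e$ if $a_js_j(V)$ does. By Lemma~\ref{lem:instance}(iii), $W$
has degree $0$. If $V$ has degree $e$, then \eqref{eq:offdiag} shows that
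$(P_U\circ R_V)^{(j)}_{12}$ has degree $e+1$. For $D=\Sol(Y)$, the equation
$P\circ R_D=Y-P_D\circ R$ gives
\[
 a_js_j(D)=2Y^{(j)}_{12}-2(P_D\circ R)^{(j)}_{12}-c(W,D)+O(\delta^3).
\]
So $D$ has degree $\max\{1,e\}$ if $Y^{(j)}_{12}$ has degree $e$. Since
$H=O(\delta^2)$, the directions $\dot W$ and $D^{\rm cen}$ have degree $1$. Then
$\ddot W$ has degree $2$, and $D^{\rm mix}$ and $D^{\rm rem}$ have degree $3$.
Therefore $a_js_j(W^+)$ has degree $3$.

On the other hand, let $g:=v(W^+)-v(W)$. Then
$1+jv(W^+)=(1+jv)(1+g\xi_j)$, and Lemma~\ref{lem:instance}(iii) at $W^+$ gives
\[
 a_js_j(W^+)=-\frac{\delta\tau\tau^+}{1+g\xi_j}+O(\delta^2).
\]
The fourth divided difference at $\xi_0,\ldots,\xi_4$ annihilates cubic
polynomials. Applying it, we obtain
\[
 \frac{\delta\tau\tau^+g^4}{\prod_{j=0}^4(1+g\xi_j)}=O(\delta^2).
\]
The denominator is positive and bounded, and $\tau,\tau^+\ge1/L$. Hence
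$|g|=O(\delta^{1/4})$.
\end{proof}

\begin{remark}[Relation to the original methods]
Theorem~\ref{thm:ofas} does not conflict with the bound of \citep{YY26}, where
the frame is renewed at every iteration. It shows that the renewal cannot simply
be omitted, whatever rule selects the angle, the centering and the damping.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We separated the two roles of the scaling in one-factorization arc-search. The
KKT matrix tolerates every frame up to the spectral ratio $9$ and no further.
Below that ratio, a bounded number of solves per factorization gives the
$O(\sqrt\nu\log(1/\varepsilon))$ bound in any frame. An outdated certificate
keeps the KKT matrix nonsingular in a wide region, but arcs of order $d$ then
need $\varepsilon^{-1/(2d+2)}$ pieces, up to factors polynomial in $\nu$.

Some questions remain open. We have not optimized the powers of $\nu$ in
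Corollary~\ref{cor:tight}. We have not shown that the exponent $1/(2d)$ of the
long-step rule, or the exponent $1/8$ in Theorem~\ref{thm:ofas}, is exact. Our
lower bounds use data that depend on $\varepsilon$, and we have not measured how
often the slowdown occurs on benchmark problems.

\appendix
\section{Proofs of Technical Results}
\label{app:proofs}

\subsection{A Singular KKT Operator Above the Threshold}
\label{app:singular}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Let $\vartheta:=(\sqrt\varrho-1)/2>1$. With matrix units $E_{ij}$ of order $n$,
put
\[
 Q:=\Diag(1,1,\sqrt\varrho,1,\ldots,1),\qquad
 \Sigma:=E_{12}+E_{21},\qquad \Delta:=E_{13}+E_{31}.
\]
Then
\[
 A:=\tfrac12(\Sigma+\Delta)Q+\tfrac12Q(\Sigma-\Delta)
 =\begin{pmatrix}0&f^T\\ g&O\end{pmatrix},
\]
where $f=(1,\vartheta,0,\ldots,0)^T$ and $g=(1,-\vartheta,0,\ldots,0)^T$. Since
$f^Tg=1-\vartheta^2<0$, the matrix
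\[
 B:=I-\frac{gg^T}{g^Tg}-\frac{ff^T}{f^Tg}
\]
is positive definite and satisfies $Bg=-f$. With $G:=\Diag(1,B^{1/2})$, the
matrix $GAG^{-1}$ is therefore skew-symmetric. For $c>0$, define
\[
 X:=cGQG,\quad S:=cG^{-1}QG^{-1},\quad
 D_X:=\tfrac12G(\Sigma+\Delta)G,\quad
 D_S:=\tfrac12G^{-1}(\Sigma-\Delta)G^{-1}.
\]
Then $D_XS+XD_S=cGAG^{-1}$ is skew-symmetric, $D_X\bullet D_S=0$, and
$\tr D_X=\tr D_S=0$.

Let $W:=(X,0,S,\tau,c^2/\tau)$. For every $\tau>0$, the vector $h(W)$ is a
permutation of $c^2(1,\ldots,1,\varrho)$. For small $c$ we have $\mu<1$, and the
equation $\Tr(W)=\nu(1+\mu)$ has a root $\tau>1$. Fix this root, and define an
SDP with one constraint by
\[
 \A(U):=-D_S\bullet U,\qquad
 b:=\frac{\A(X-\mu I)}{\tau-\mu},\qquad C:=\frac{S-\mu I}{\tau-\mu}.
\]
The map $\A$ is surjective because $D_S\ne O$. The first two components of
$\Psi(W-\mu W_0)$ vanish by definition. The third equals
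$(\nu\mu-\mu\Tr(W)+\nu\mu^2)/(\tau-\mu)=0$. Hence $W\in\V$.

Finally, let $D:=(D_X,1,D_S,0,0)$. We have $\B(W,D;I)=O$, $\A(D_X)=0$ and
$\A^*(1)+D_S=O$. Moreover,
\[
 (\tau-\mu)(C\bullet D_X-b)=\tr(D_XS+XD_S)-\mu(\tr D_X+\tr D_S)=0 .
\]
Thus $D$ is a nonzero kernel vector of $\mathcal L(W;I)$.
\end{proof}

\subsection{Estimates for the Test Problems}
\label{app:instance}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
The vector $W^*:=(X^*,0,C,1,0)$ satisfies $\Psi(W^*)=0$ and
$\Tr(W^*)=2r+4+(2r+3)\delta^2\le\nu$. Hence $tW^*\in\V$ for some $t\ge1$, and
Lemma~\ref{lem:identities}(i) gives
\begin{equation}
 C\bullet X+X^*\bullet S+\kappa\le\nu\mu .
 \label{eq:cross}
\end{equation}
Every block contributes a nonnegative term to the left-hand side. From
$\tau\kappa\ge\gamma\mu$ we get $\tau\ge1/L$. The entries $S^{(j)}_{22}$, the
two scalar blocks of $X$, and $\tau$ itself contribute at least $(r+3)\tau$ to
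$\Tr(W)\le2\nu$. Thus $\tau\le4$. Positivity of $u+\mu$ and $\tau-u$ gives
$-L\mu<v<1$. This proves (i).

By \eqref{eq:cross}, $\delta^2(u+\mu)\le\nu\mu$, so $v\le L^2\mu/\delta^2$. Let
$S_1$ and $S_2$ be the scalar blocks of $S$. Then $S_2\le\nu\mu$ by
\eqref{eq:cross}. Orthogonality of $S-\mu I-(\tau-\mu)C$ to the $u$-direction of
$\ker\A$ reads
\[
 S_1=S_2+(\tau-\mu)\delta^2
 +\sum_{j=0}^rj\bigl(\mu+(\tau-\mu)\delta^2-S^{(j)}_{11}\bigr).
\]
If $\mu\ge\delta^2$, then $\sum_jj\le\nu^2/8$ and $\nu\ge9$ give
$S_1\le(\nu+4+5\nu^2/8)\mu\le\nu^2\mu$. Hence
$u+\mu\ge\gamma\mu/S_1\ge1/L^2$. So $u\ge1/(2L^2)$ and $v\ge1/(8L^2)$, which
proves (ii).

By \eqref{eq:entries},
$(X^{(j)}S^{(j)})_{12}=\tau\bigl((1+jv)s_j+\delta\tau-\delta\mu\bigr)$.
Lemma~\ref{lem:certificate}(ii) and $\tau\ge1/L$ now give
\[
 |(1+jv)s_j+\delta\tau|\le\sqrt2\cond(M)\,\nu L\mu+\delta\mu
 \le2\cond(M)L^2\mu . \qedhere
\]
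\end{proof}

\end{document}
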